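\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}

\title[Poincar\'e inequalities beyond log-concave weights]{Optimal Poincar\'e inequalities for convex domains beyond log-concave weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On bounded convex domains of $\R^n$ we find the best bound, in terms of the diameter, for the $L^p$ Poincar\'e constant ($1<p<\infty$) of the integrable weights $V^{-\beta}$ with $V$ positive and convex, where $\beta=0$ stands for quasi-concave weights. The bound is finite exactly when $\beta>n-p$, and it is then given by a one-dimensional problem with a power weight. It equals the bound for log-concave weights if $\beta\ge n+p+\frac12$, and is strictly larger if $\beta\le n+p-2$. For $p=2$ we compute it for every $\beta$.
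\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded open convex set of diameter $d$, let $\omega$ be a positive integrable function on $\Omega$, and let $1<p<\infty$. We denote by $C_{\Omega,p,\omega}\in(0,+\infty]$ the least constant for which
\begin{equation}\label{poinc}
\inf_{t\in\R}\|u-t\|_{L^p_\omega(\Omega)}\le C_{\Omega,p,\omega}\|Du\|_{L^p_\omega(\Omega)}
\end{equation}
whenever $u$ is Lipschitz. For $\omega=1$, the optimal estimate of this constant by the diameter is due to Payne and Weinberger \cite{PW} (see also \cite{Be}) if $p=2$. The other exponents are treated in \cite{AD,ENT,V}. Ferone, Nitsch and Trombetti \cite{FNT} proved that every log-concave weight obeys the same estimate:
\begin{equation}\label{fnt}
C_{\Omega,p,\omega}\le\frac d{\pi_p},\qquad \pi_p=\frac{2\pi(p-1)^{1/p}}{p\sin(\pi/p)}.
\end{equation}
The number $\pi_p$ cannot be increased, although a remainder term can be added for power-concave weights \cite{ABF}.

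Here we ask how far the assumption on the weight can be weakened, first if one wants to keep \eqref{fnt}, and then if one accepts any constant. We use the scale of Borell \cite{Bo}. For $\beta>0$ let
$$
\W_\beta(\Omega)=\{\omega\in L^1(\Omega):\ \omega=V^{-\beta},\ V:\Omega\to(0,+\infty)\text{ convex}\},
$$
and let $\W_0(\Omega)$ consist of the positive integrable weights which are quasi-concave, that is, have convex superlevel sets. These classes grow as $\beta$ decreases, and each contains the positive log-concave weights. For smooth weights and $\beta>0$, convexity of $V$ is the curvature-dimension condition $CD(0,N)$ with
$$N=n-\beta .$$

The closest earlier result is due to Calderon \cite[Theorem 1.1.5]{C}. In the setting of weighted manifolds, he found the optimal bound for $p=2$ and $\beta\ge n$, and discovered that it changes form at $\beta=n+1$. The corresponding question for $p\ne2$ is left open in \cite{C}. For the isoperimetric problem, which corresponds to $p=1$, Chandrasekaran, Deshpande and Vempala \cite{CDV} proved a bound by the diameter for $\beta\ge n-1$ and showed that it does not extend to smaller $\beta$. Sharp isoperimetric inequalities for $N<1$ are due to E.~Milman \cite{M}. We know of no optimal estimate of $C_{\Omega,p,\omega}$ in $\W_\beta$ when $1<p\neq2$, or when $p=2$ and $\beta<n$.

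For a real number $N<p$ we define
\begin{equation}\label{hs}
h_{p,N}=\inf_v\left(\frac{\displaystyle\int_0^1|v'|^px^{N-1}dx}{\displaystyle\int_0^1|v|^px^{N-1}dx}\right)^{1/p},
\qquad
\sigma_{p,N}=\inf_{0<a<b}\frac{b-a}{C_{(a,b),p,x^{N-1}}},
\end{equation}
where $v\not\equiv0$ is Lipschitz and vanishes near $0$, and we set
$$\pi_{p,N}=\min\{h_{p,N},\sigma_{p,N}\}.$$

\begin{theorem}[Main Theorem]\label{main}
Let $\Omega\subset\R^n$ be any bounded open convex set of diameter $d$. Let $1<p<\infty$, $\beta\ge0$ and $N=n-\beta$.
\begin{itemize}
\item[(i)] If $\beta>n-p$, then
$$\sup_{\omega\in\W_\beta(\Omega)}C_{\Omega,p,\omega}=\frac d{\pi_{p,N}}<+\infty .$$
\item[(ii)] If $\beta\le n-p$, there exists $\omega\in\W_\beta(\Omega)$ with $C_{\Omega,p,\omega}=+\infty$.
\end{itemize}
\end{theorem}

Thus for $p>1$ a bound by the diameter survives past the isoperimetric threshold $\beta=n-1$. The next result identifies the constant outside an interval of values of $N$ of length at most $5/2$.

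\begin{theorem}\label{value}
Let $1<p<\infty$ and $N<p$.
\begin{itemize}
\item[(i)] If $N\ge2-p$, then $\pi_{p,N}=h_{p,N}<\pi_p$.
\item[(ii)] If $N\le-p-\frac12$, then $\pi_{p,N}=\pi_p$.
\item[(iii)] Moreover, $\pi_{p,N}=h_{p,N}$ if $N\ge\max\{-1,3-2p\}$, and $\pi_{p,N}=\pi_p$ if $N\le\min\{-1,3-2p\}$.
\end{itemize}
\end{theorem}

So \eqref{fnt} holds throughout $\W_\beta$ if $\beta\ge n+p+\frac12$, and it fails on every convex domain if $\beta\le n+p-2$. All the weights in $\W_0$ support a Poincar\'e inequality if and only if $p>n$, and the optimal bound is then $d/h_{p,n}$. For $p\ne2$ we do not evaluate $\pi_{p,N}$ in the range left out by Theorem \ref{value}, and so we do not locate exactly the value of $\beta$ at which \eqref{fnt} is lost.

For $p=2$, part (iii) covers every $N<2$. Let $j_\nu$ be the first positive zero of the Bessel function $J_\nu$. The ground state of the problem defining $h_{2,N}$ is $x^{1-N/2}J_{1-N/2}(j_{-N/2}\,x)$, so that $h_{2,N}=j_{-N/2}$. Hence, for $\beta\ge0$,
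$$
\sup_{\omega\in\W_\beta(\Omega)}C_{\Omega,2,\omega}=
\begin{cases}
+\infty&\text{if }\beta\le n-2,\\
d/j_{(\beta-n)/2}&\text{if }n-2<\beta\le n+1,\\
d/\pi&\text{if }\beta\ge n+1.
\end{cases}
$$
The part $\beta\ge n$ of this formula recovers Calderon's bound for convex domains.

As in \cite{PW,FNT}, the upper bound rests on a weighted Wirtinger inequality. The weight now has two factors, one coming from $\omega$ and one from the cross-sections of a thin cone. When $\beta<n-1$ their product need not even be quasi-concave.

\begin{proposition}\label{wirt}
Let $1<p<\infty$, $\beta>0$ and $N=n-\beta<p$. Let $\ell$ and $V$ be positive functions on $[0,L]$, with $\ell$ affine and $V$ convex of class $C^2$. If $f=\ell^{n-1}V^{-\beta}$, then
$$C_{(0,L),p,f}\le \frac{L}{\pi_{p,N}}.$$
\end{proposition}

Section \ref{sec2} contains the proof of Proposition \ref{wirt}. In Section \ref{sec3} we deduce the upper bound in Theorem \ref{main} and construct the examples. Theorem \ref{value} is proved in Section \ref{sec4}. Throughout, $s^{(p-1)}$ stands for $|s|^{p-2}s$.

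\section{Proof of Proposition \ref{wirt}}\label{sec2}

The cases $N\ge1$ and $N<1$ need different arguments. The first lemma serves for the former, and the other two for the latter.

\begin{lemma}\label{hardy}
Let $1\le N<p$ and let $\rho:(0,L)\to[0,+\infty)$ be nonincreasing. Every Lipschitz function $v$ with $v(0)=0$ satisfies
\begin{equation}\label{eqhardy}
\left(\frac{h_{p,N}}L\right)^p\int_0^L|v|^p\rho\,x^{N-1}dx\le\int_0^L|v'|^p\rho\,x^{N-1}dx .
\end{equation}
Moreover $\pi_{p,N}>0$ for every $N<p$, and
\begin{equation}\label{Nge1}
\pi_{p,N}=h_{p,N}\le\frac{\pi_p}2\qquad\text{if }1\le N<p.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\rho=\chi_{(0,r)}$ with $r\le L$. We apply the definition of $h_{p,N}$, rescaled to $(0,r)$, to $(v-v(\varepsilon))\chi_{\{x>\varepsilon\}}$ and let $\varepsilon\to0$. This gives \eqref{eqhardy}. The general case follows by integrating over the superlevel sets of $\rho$.

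Recall that $h_{p,1}=\pi_p/2$. The choice $\rho=x^{1-N}$ shows that $h_{p,N}\le h_{p,1}$ for $1\le N<p$. For any $N$ the weight $x^{N-1}$ is monotone on $(a,b)$. We can therefore use it as $\rho$ in the case $N=1$ of \eqref{eqhardy}, starting from the endpoint where it is largest. This yields $\sigma_{p,N}\ge h_{p,1}$, and \eqref{Nge1} follows. Finally, the classical Hardy inequality
$$\int_0^1|v'|^px^{N-1}dx\ge\left(\frac{p-N}p\right)^p\int_0^1|v|^px^{N-1-p}dx,$$
valid for $N<p$ and $v$ vanishing near $0$, gives $h_{p,N}\ge(p-N)/p>0$.
\end{proof}

We shall use Elbert's version of the Pr\"ufer angle \cite{E}; see also \cite{V}. Set
$$\tau=\int_0^{+\infty}\frac{ds}{1+s^p},\qquad\text{so that}\qquad \pi_p=2\tau(p-1)^{1/p},$$
and define $G$ on $(-\tau,\tau)$ by
\begin{equation}\label{angle}
\theta=\int_0^v\frac{ds}{1+|s|^p},\qquad G(\theta)=\frac v{1+|v|^p}\qquad(v\in\R).
\end{equation}
Then
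\begin{equation}\label{Gprime}
G'(\theta)=\frac{1-(p-1)|v|^p}{1+|v|^p}.
\end{equation}
Hence $G$ extends to an odd $2\tau$-periodic function of class $C^1$. It vanishes at $0$ and $\pm\tau$, it is positive and strictly concave on $(0,\tau)$, and $G'(0)=1$.

\begin{lemma}\label{prufer}
Let $f$ be positive and of class $C^1$ on $[\alpha,\gamma]$. There is exactly one $k>0$ for which the problem
\begin{equation}\label{eqprufer}
\theta'=k+\frac{f'}{(p-1)f}\,G(\theta),\qquad\theta(\alpha)=-\tau,\quad\theta(\gamma)=\tau
\end{equation}
has a solution, and $1/C_{(\alpha,\gamma),p,f}=(p-1)^{1/p}k$. The solution takes values in $[-\tau,\tau]$ and has a single zero.
\end{lemma}

\begin{proof}
Define $\lambda$ and $k$ by $C_{(\alpha,\gamma),p,f}^{-p}=\lambda=(p-1)k^p$. By compactness, \eqref{poinc} has a nonconstant extremal $u\in W^{1,p}(\alpha,\gamma)$. We may take it nondecreasing. Indeed, a primitive $\tilde u$ of $|u'|$ satisfies $|\tilde u(x)-\tilde u(y)|\ge|u(x)-u(y)|$, and the best $t$ for $\tilde u$ is one of its values. After subtracting a constant we have $\int u^{(p-1)}f=0$. For $\varphi\in W^{1,p}$ and $\varepsilon\in\R$, convexity gives
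$$\int|u'+\varepsilon\varphi'|^pf\ge\lambda\min_t\int|u+\varepsilon\varphi-t|^pf\ge\lambda\int\big(|u|^p+p\varepsilon u^{(p-1)}\varphi\big)f,$$
with equality at $\varepsilon=0$. Differentiating in $\varepsilon$ we obtain the Euler--Lagrange equation, that is,
$$f(x)u'(x)^{p-1}=-\lambda\int_\alpha^xu^{(p-1)}f .$$
Since $u$ is nondecreasing and $u(\alpha)<0<u(\gamma)$, the right-hand side is positive in $(\alpha,\gamma)$ and vanishes at the endpoints. Therefore $v=ku/u'$ runs from $-\infty$ to $+\infty$ and solves
$$v'=k(1+|v|^p)+\frac{f'}{(p-1)f}\,v .$$
The corresponding angle \eqref{angle} solves \eqref{eqprufer}. It has a single zero because $\theta'=k$ at each zero. Finally $k$ is unique, since the solution with $\theta(\alpha)=-\tau$ has a value at $\gamma$ which is strictly increasing in $k$.
\end{proof}

For $N<1$ we put
$$m=1-N>0,\qquad c=\frac m{p-1},\qquad g=cG .$$
With $f=x^{-m}$ and $k=1$, the equation in \eqref{eqprufer} becomes
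\begin{equation}\label{model}
\theta'=1-\frac{g(\theta)}x,\qquad x>0.
\end{equation}
Its solutions are defined on $(0,+\infty)$ and satisfy $\theta'\to1$ as $x\to+\infty$. They cross each of the levels $-\tau,0,\tau$ at most once, with slope $1$. For $a>0$, let $b(a)$ be the point at which the solution with $\theta(a)=-\tau$ reaches $\tau$, and let
$$T(a)=b(a)-a .$$

\begin{lemma}\label{lemmodel}
Let $N<1$. Then $T(a)\to2\tau$ as $a\to+\infty$, and
\begin{equation}\label{sigmaT}
\sigma_{p,N}=(p-1)^{1/p}\inf_{a>0}T(a)\le\pi_p .
\end{equation}
If a solution of \eqref{model} vanishes at some $x_0>0$ and equals $\tau$ at $b$, then
\begin{equation}\label{bh}
(p-1)^{1/p}\,b\ge h_{p,N}.
\end{equation}
\end{lemma}

\begin{proof}
The limit follows from $|\theta'-1|\le\max|g|/a$ on $[a,+\infty)$. The quotient defining $\sigma_{p,N}$ is invariant under dilations, so it suffices to consider intervals with $1/C_{(a,b),p,x^{-m}}=(p-1)^{1/p}$. By Lemma \ref{prufer} these are exactly the intervals $(a,b(a))$. This proves \eqref{sigmaT}.

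Now let $\theta(x_0)=0$. On the interval where $|\theta|<\tau$, let $v$ correspond to $\theta$ through \eqref{angle}, so that $v'=1+|v|^p-cv/x$. Define
\begin{equation}\label{uYE}
\begin{gathered}
w(x)=\exp\int_{x_0}^x\Big(\frac cs-v(s)^{(p-1)}\Big)ds,\qquad u=vw,\\
Y=x^{-m}w^{p-1},\qquad E=x^{-m}(|u|^p+w^p).
\end{gathered}
\end{equation}
Differentiation and \eqref{Gprime} give
\begin{equation}\label{system}
\begin{gathered}
u'=w,\qquad Y'=-(p-1)x^{-m}u^{(p-1)},\qquad E'=\frac{g'(\theta)}x\,E,\\
(uY)'=x^{-m}\big(w^p-(p-1)|u|^p\big)=G'(\theta)E .
\end{gathered}
\end{equation}
In particular $E$ has a finite positive limit at a point where $\theta=\pm\tau$. Near such a point $u$ is bounded, while $w$ and $Y$ tend to $0$. Integrating $(uY)'$ over $(x_0,b)$ we find
$$\int_{x_0}^b|u'|^px^{-m}dx=(p-1)\int_{x_0}^b|u|^px^{-m}dx .$$
The function equal to $0$ on $(0,x_0)$ and to $u$ on $(x_0,b)$ is, after rescaling, admissible in \eqref{hs}. Hence $p-1\ge(h_{p,N}/b)^p$.
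\end{proof}

\begin{proof}[Proof of Proposition \ref{wirt}]
Suppose first that $N\ge1$. The sublevel sets of $V/\ell$ are intervals. Let $x_1$ be a minimum point of $V/\ell$ in $[0,L]$, and write
$$f(x)=|x-x_1|^{N-1}\left(\frac{\ell(x)}{|x-x_1|}\right)^{N-1}\left(\frac{\ell(x)}{V(x)}\right)^\beta .$$
On each side of $x_1$ the last two factors are nonincreasing functions of $|x-x_1|$. Applying \eqref{eqhardy} on both sides to $u-u(x_1)$, for any Lipschitz $u$, we get $C_{(0,L),p,f}\le L/h_{p,N}$.

Suppose now that $N<1$. Then $m=\beta-n+1\le\beta$ and $f=W^{-m}$, where $W=\ell\,(V/\ell)^{\beta/m}$. Since $\beta/m\ge1$, the map $(s,t)\mapsto t(s/t)^{\beta/m}$ is convex for $s,t>0$ and increasing in $s$. So $W$ is convex. We compare $W$ with its tangent line at the zero of the extremal. This adapts the comparison with exponential weights in \cite{ENT,FNT}; power weights on translated intervals are the usual models in \cite{K,BQ,C}.

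After a dilation we may assume that $k=1$ in Lemma \ref{prufer}. We shall also translate and reflect the interval, so we call it $[\alpha,\gamma]$. We must show that
\begin{equation}\label{goal}
(p-1)^{1/p}(\gamma-\alpha)\ge\pi_{p,N}.
\end{equation}
Let $\vartheta$ be the solution of \eqref{eqprufer} and $x_0$ its zero. Then $\vartheta'=1-g(\vartheta)W'/W$ and $(x-x_0)g(\vartheta)\ge0$. If $W'(x_0)=0$, then $\vartheta'\le1$, so $\gamma-\alpha\ge2\tau$ and \eqref{goal} follows from \eqref{sigmaT}.

Otherwise we reflect and translate so that $W'(x_0)>0$ and $x_0=W(x_0)/W'(x_0)$. For $x>0$ the function $xW'-W$ is nondecreasing and vanishes at $x_0$. Thus $(x-x_0)(W'/W-1/x)\ge0$, and
$$\vartheta'\le1-\frac{g(\vartheta)}x\qquad\text{on }[\alpha,\gamma]\cap(0,+\infty).$$
Let $\theta$ solve \eqref{model} with $\theta(x_0)=0$, and let $\theta(b)=\tau$. By comparison, on the above set $\vartheta\le\theta$ to the right of $x_0$ and $\vartheta\ge\theta$ to the left. In particular $\gamma\ge b$. If $\alpha\le0$, then $\gamma-\alpha\ge b$ and \eqref{bh} gives \eqref{goal}. If $\alpha>0$, then $\theta(\alpha)\le-\tau$, so $\theta(a)=-\tau$ for some $a\in[\alpha,x_0)$. In this case $\gamma-\alpha\ge T(a)$ and \eqref{sigmaT} gives \eqref{goal}.
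\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec3}

We use the slicing method of \cite{PW} in the form given by Lov\'asz and Simonovits \cite{LS}; see \cite[Lemma 2.1]{KLS}.

\begin{lemma}[Localization]\label{loc}
Let $F_+$ and $F_-$ be lower semicontinuous integrable functions on $\R^n$ with positive integrals. There exist $y,z\in\R^n$ and an affine function $\ell:[0,1]\to[0,+\infty)$ such that, for both signs,
$$\int_0^1F_\pm\big((1-s)y+sz\big)\,\ell(s)^{n-1}ds>0 .$$
\end{lemma}

The examples exploit the fact that a very heavy set acts as a Dirichlet condition.

\begin{lemma}\label{heavy}
Let $v$ be a bounded measurable function on an interval. Let $f_\delta\ge0$ be integrable weights which, for small $\delta$, coincide with a fixed function $f$ on $\{v\ne0\}$. If $\int_{\{v=0\}}f_\delta\to+\infty$ as $\delta\to0$, then
$$\min_t\int|v-t|^pf_\delta\longrightarrow\int_{\{v\neq0\}}|v|^pf .$$
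\end{lemma}

\begin{proof}
The choice $t=0$ shows that the minimum is at most $I=\int_{\{v\ne0\}}|v|^pf$. So the minimizer $t_\delta$ satisfies $|t_\delta|^p\int_{\{v=0\}}f_\delta\le I$, and $t_\delta\to0$. The minimum is at least $\int_{\{v\ne0\}}|v-t_\delta|^pf$, which tends to $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In the first three steps $N<p$, so that $\pi_{p,N}>0$ by Lemma \ref{hardy}.

\smallskip
\emph{Step 1: the upper bound for $\beta>0$.}
Let $\kappa=\pi_{p,N}/d$, and suppose that some $\omega=V^{-\beta}\in\W_\beta(\Omega)$ and some Lipschitz function $u$ satisfy
$$\kappa^p\min_t\int_\Omega|u-t|^p\omega>\int_\Omega|Du|^p\omega .$$
Extending and mollifying $u$, and then subtracting a constant, we may assume that $u\in C^1(\R^n)$ and $\int_\Omega u^{(p-1)}\omega=0$. Let $M=\sup_\Omega|u|$. The functions
$$F_\pm=\Big(\kappa^p\big(|u|^p\pm pMu^{(p-1)}\big)-|Du|^p\Big)\omega$$
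are continuous in $\Omega$. They have positive integrals over $\Omega$, hence also over some convex body $K\subset\Omega$. We apply Lemma \ref{loc} to the lower semicontinuous functions equal to $F_\pm$ in the interior of $K$, to $\min\{F_\pm,0\}$ on $\partial K$, and to $0$ elsewhere. Since $F_+$ and $F_-$ are never positive at the same point, $y\ne z$. The segment $[y,z]$ must then meet $K$ in a segment of length $L\in(0,d]$, along which both $F_+\ell^{n-1}$ and $F_-\ell^{n-1}$ have positive integrals.

Parametrize this segment by arc length, and let $v$ and $f$ be the restrictions to it of $u$ and $\ell^{n-1}V^{-\beta}$. For $|t|\le M$, a convex combination of the two inequalities gives
$$\kappa^p\int_0^L|v-t|^pf\ge\kappa^p\int_0^L\big(|v|^p-ptv^{(p-1)}\big)f>\int_0^L|v'|^pf .$$
The left-hand side attains its minimum over $t\in\R$ in $[-M,M]$. Therefore
$$\kappa^p\min_t\int_0^L|v-t|^pf>\int_0^L|v'|^pf .$$
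This inequality persists under small uniform perturbations of $\ell$ and $V$. So we may take $\ell$ positive, and $V$ positive, convex and smooth. Then $C_{(0,L),p,f}>1/\kappa\ge L/\pi_{p,N}$, contrary to Proposition \ref{wirt}.

\smallskip
\emph{Step 2: the upper bound for $\beta=0$.}
Choose $y_i\in\Omega$ with $\omega(y_i)\to\sup\omega$. The weight $\omega_i=\min\{\omega,\omega(y_i)\}$ is nonincreasing along the rays from $y_i$. Polar coordinates and \eqref{eqhardy} with $N=n$ give
$$\int_\Omega|u-u(y_i)|^p\omega_i\le\left(\frac d{h_{p,n}}\right)^p\int_\Omega|Du|^p\omega$$
for every Lipschitz $u$. We pass to a subsequence along which $u(y_i)$ converges, and conclude by Fatou's lemma.

\smallskip
\emph{Step 3: the lower bound.}
Let $S$ be the supremum in (i). We write $x=(x_1,x')$ and consider the truncated cones
$$K=\{\alpha<x_1<\gamma,\ |x'|<\varepsilon(x_1+s)\},\qquad \alpha+s\ge0,\quad\gamma-\alpha<d .$$
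For small $\varepsilon$, after a rigid motion of $\Omega$, we have $K\subset\Omega$. Let $0<\delta<1$. If $\beta>0$, set $\rho_\delta(x_1)=\max\{x_1,\delta\}^{-\beta}$ and
$$\omega_i=\big(\max\{x_1,\delta\}+i\operatorname{dist}(x,K)\big)^{-\beta}.$$
If $\beta=0$, set $\rho_\delta=1/\delta$ for $x_1\le0$ and $\rho_\delta=1$ for $x_1>0$, and let $\omega_i$ equal $\rho_\delta$ in $K$ and $1/i$ outside. In both cases $\omega_i\in\W_\beta(\Omega)$, and $\omega_i$ decreases almost everywhere to $\rho_\delta\chi_K$ as $i\to\infty$. Testing \eqref{poinc} with functions of $x_1$ alone, we obtain in the limit
\begin{equation}\label{Sbound}
S\ge C_{(\alpha,\gamma),p,f_\delta},\qquad f_\delta(x)=(x+s)^{n-1}\rho_\delta(x).
\end{equation}

Take first $s=0$ and $\delta<\alpha$. Then $f_\delta=x^{N-1}$. Every interval $(a,b)$ can be dilated so that its length is slightly less than $d$, and hence $S\ge d/\sigma_{p,N}$.

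Take next $0<\gamma<d$ and $\alpha=-s$, with $s>0$ small. Let $v$ be Lipschitz and vanish on $(-\infty,\eta]$ for some $\eta>0$. As $\delta\to0$, the mass of $f_\delta$ on $(-s,0)$ tends to infinity. By \eqref{Sbound} and Lemma \ref{heavy},
$$\int_0^\gamma|v|^p(x+s)^{n-1}x^{-\beta}dx\le S^p\int_0^\gamma|v'|^p(x+s)^{n-1}x^{-\beta}dx .$$
Letting $s\to0$ we get $S\ge\gamma/h_{p,N}$. Letting $\gamma\to d$ completes the proof of (i).

\smallskip
\emph{Step 4: proof of (ii).}
Now $N\ge p$. We place the origin on $\partial\Omega$. By convexity, $|\Omega\cap B_r|\ge c_0r^n$ for $r\le1$, with $c_0>0$. For an integer $i\ge1$ and $R>0$, the Lipschitz function
$$u_{i,R}(x)=\min\left\{1,\ \frac1R\Big(\log\frac1{i|x|}\Big)_+\right\}$$
equals $1$ near the origin and vanishes outside $B_{1/i}$. Since $N\ge p$,
$$\int_{\R^n}|Du_{i,R}|^p|x|^{-\beta}dx\le n|B_1|\,R^{1-p}.$$

We start from $A_1=r_0=1$. Given $A_i$ and $r_{i-1}$, we choose $u_i=u_{i,R}$ with $R$ so large that
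$$A_i\int_{\R^n}|Du_i|^p|x|^{-\beta}dx\le4^{-i}.$$
We then choose $r_i<r_{i-1}/2$ so small that $u_i=1$ on $B_{2r_i}$ and
$$A_{i+1}:=2^{-i}r_i^{-N}\ge A_i .$$
For $x\ne0$ define
$$\omega(x)=\inf\big\{A_i(|x|-r_i)^{-\beta}:\ i\ge1,\ r_i<|x|\big\}.$$
If $\beta>0$, then $\omega^{-1/\beta}=\sup_iA_i^{-1/\beta}(|x|-r_i)_+$ is finite, convex, and positive in $\Omega$. If $\beta=0$, then $\omega$ is a positive nonincreasing function of $|x|$, and so it is quasi-concave. In both cases
$$\omega\le2^\beta A_i|x|^{-\beta}\quad\text{for }|x|\ge2r_i,\qquad\quad \omega\ge A_{i+1}r_i^{-\beta}\quad\text{for }|x|<r_i .$$
By the first estimate, $\omega$ is bounded outside $B_{2r_1}$, and its integral over $B_{2r_i}\setminus B_{2r_{i+1}}$ is at most a constant times $A_{i+1}r_i^N=2^{-i}$. Hence $\omega\in\W_\beta(\Omega)$. The same estimate gives
$$\int_\Omega|Du_i|^p\omega\le2^\beta4^{-i}.$$
On the other hand $\max\{|t|,|1-t|\}\ge\frac12$ for every $t$. By the second estimate, for large $i$,
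$$\min_t\int_\Omega|u_i-t|^p\omega\ge2^{-p}\min\left\{\int_{\Omega\cap B_{r_i}}\omega,\ \int_{\Omega\setminus B_{1/i}}\omega\right\}\ge2^{-p}c_0\,2^{-i}.$$
Thus $C_{\Omega,p,\omega}=+\infty$.
\end{proof}

\section{Proof of Theorem \ref{value}}\label{sec4}

In view of \eqref{Nge1} we may assume that $N<1$, and we have to study the function $T$. Fix $a>0$, let $\theta$ solve \eqref{model} with $\theta(a)=-\tau$, let $x_0$ be its zero, and write $b=b(a)$. Let $u,w,Y,E$ be as in \eqref{uYE}.

The derivative $\zeta=\partial\theta/\partial a$ satisfies $\zeta'=-g'(\theta)\zeta/x$ and $\zeta(a)=-1$. By \eqref{system}, $\zeta=-E(a)/E$. Since $\theta'(b)=1$, it follows that
\begin{equation}\label{Tprime}
T'(a)=\frac{E(a)}{E(b)}-1 .
\end{equation}

The function $z=x-g(\theta)=x\theta'$ is positive on $[a,x_0]$ and satisfies
\begin{equation}\label{zprime}
z'=1-\frac{g'(\theta)}x\,z .
\end{equation}
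It would have slope $1$ at a first zero, so it is positive on $[a,b]$. We may therefore use the angle as the independent variable. As in \cite[Lemma 2.2]{FNT}, we pair opposite values of this variable. For $0\le t\le\tau$ let
$$x_\pm(t)=\theta^{-1}(\pm t),\qquad z_\pm(t)=z(x_\pm(t))=x_\pm(t)\mp g(t).$$
Then $x_\pm(0)=x_0$, $x_+(\tau)=b$, $x_-(\tau)=a$, and
\begin{equation}\label{xpm}
x_\pm'=\pm1+\frac g{z_\pm}.
\end{equation}

\begin{lemma}\label{small}
If $m\le p-1$, then $T$ is strictly increasing.
\end{lemma}

\begin{proof}
By \eqref{system} and \eqref{zprime}, $E'/E=(1-z')/z$. Moreover $z(a)=a$, $z(b)=b$ and $dx=(x/z)\,d\theta$. Hence
$$\log\frac{E(b)}{E(a)}=\int_a^b\Big(\frac1z-\frac1x\Big)dx=\int_0^\tau g(t)\Big(\frac1{z_+^2}-\frac1{z_-^2}\Big)dt .$$
From \eqref{xpm},
$$(z_+-z_-)'=2(1-g')-\frac g{z_+z_-}(z_+-z_-),\qquad z_+(0)=z_-(0).$$
Since $c\le1$, we have $g'<1$ on $(0,\tau]$, and so $z_+>z_-$ there. Thus $E(b)<E(a)$, and $T'>0$ by \eqref{Tprime}.
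\end{proof}

\begin{lemma}\label{large}
If $m\ge p+\frac32$, then $T(a)\ge2\tau$ for every $a>0$.
\end{lemma}

\begin{proof}
We first show that the conclusion holds whenever
\begin{equation}\label{cond}
\int_0^\tau g^2\,dt\ge\frac{\tau^3}3 .
\end{equation}
Let $P(t)=\int_0^t(g(s)^2-s^2)\,ds$. Since $g(s)/s$ is decreasing, the integrand can change sign only from positive to negative. So \eqref{cond} implies $P\ge0$ on $[0,\tau]$.

Put $\xi_\pm=x_\pm\mp t$ and $\phi=g-t$. By \eqref{xpm}, $\xi_\pm'=g/z_\pm$, whence $\xi_\pm\ge x_0>0$. Also $\xi_\pm=z_\pm\pm\phi$, so that
$$\frac{\xi_\pm^2}{z_\pm}=\xi_\pm\pm\phi+\frac{\phi^2}{z_\pm}.$$
Let $Q=(\xi_+^3-\xi_-^3)/3$. Using $g/z_+\ge0$ and $g/z_-\le1$, we get
\begin{align*}
Q'&=g(\xi_+-\xi_-)+2g\phi+\phi^2\Big(\frac g{z_+}-\frac g{z_-}\Big)\\
&\ge g(\xi_+-\xi_-)+g^2-t^2=qQ+P',
\end{align*}
where $q=3g/(\xi_+^2+\xi_+\xi_-+\xi_-^2)\ge0$. Therefore $(Q-P)'\ge q(Q-P)$. As $Q(0)=P(0)=0$, this gives $Q\ge P\ge0$. In particular
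$$T(a)-2\tau=\xi_+(\tau)-\xi_-(\tau)\ge0 .$$

It remains to check \eqref{cond}. We have
$$\tau=\frac1p\,\Gamma\Big(\frac1p\Big)\Gamma\Big(1-\frac1p\Big),\qquad
\int_0^\tau G^2dt=\int_0^{+\infty}\!\frac{v^2\,dv}{(1+v^p)^3}=\frac1{2p}\,\Gamma\Big(\frac3p\Big)\Gamma\Big(3-\frac3p\Big).$$
So \eqref{cond} is equivalent to $m\ge p\sqrt{H(1/p)}$, where
$$H(s)=\frac{6\,\Gamma(1+s)^3\,\Gamma(2-s)^3}{\Gamma(1+3s)\,\Gamma(4-3s)},\qquad 0\le s\le1 .$$
The second derivative of $\log\big(\Gamma(1+s)^3/\Gamma(1+3s)\big)$ is
$$\sum_{i\ge1}\frac3{(i+s)^2}-\sum_{i\ge1}\frac1{(i/3+s)^2},$$
which is negative, as one sees by grouping the terms of the second sum in threes. Hence $\log H$ is concave, and it is symmetric about $1/2$. Furthermore $H(1/2)=\pi^2/6$, $H(0)=1$ and $(\log H)'(0)=3(\frac12+\frac13)=\frac52$. It follows that $H(s)\le\min\{\pi^2/6,e^{5s/2}\}$. Consequently
$$p\sqrt{H(1/p)}-p\le
\begin{cases}
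5\,(\pi/\sqrt6-1)<\frac32&\text{if }p\le5,\\[2pt]
p\,(e^{5/(4p)}-1)\le5\,(e^{1/4}-1)<\frac32&\text{if }p\ge5,
\end{cases}$$
and \eqref{cond} holds for $m\ge p+\frac32$.
\end{proof}

A different pairing loses nothing at $p=2$.

\begin{lemma}\label{flux}
If $\max\{m,c\}\le2$, then $T$ is nondecreasing. If $\min\{m,c\}\ge2$, then $T$ is nonincreasing.
\end{lemma}

\begin{proof}
By \eqref{system}, $(E-cuY/x)'=cuY/x^2$. Since $uY$ vanishes at $a$ and $b$,
$$E(b)-E(a)=c\int_a^b\frac{uY}{x^2}\,dx .$$
The function $Y$ increases strictly from $0$ to $Y_0=Y(x_0)$ on $(a,x_0)$, and decreases strictly to $0$ on $(x_0,b)$. For $0<y<Y_0$ let $X_-(y)<X_+(y)$ be the two points where $Y=y$, and let $U_\pm=|u(X_\pm)|$. Changing variables by means of \eqref{system}, we obtain
\begin{equation}\label{pair}
E(b)-E(a)=\frac c{p-1}\int_0^{Y_0}\big(X_+^{m-2}U_+^{2-p}-X_-^{m-2}U_-^{2-p}\big)\,y\,dy .
\end{equation}
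Since $u'=x^cY^{1/(p-1)}$ and $m+c=pc$, the same change of variables gives
$$U_\pm(y)^p=\frac p{p-1}\int_y^{Y_0}X_\pm(\eta)^{pc}\,\eta^{1/(p-1)}d\eta .$$
The quotient $R=X_+/X_-$ is decreasing and larger than $1$. Therefore $1\le U_+/U_-\le R^c$. The ratio of the first to the second term in \eqref{pair} is $R^{m-2}(U_+/U_-)^{2-p}$, and so it lies between $R^{m-2}$ and $R^{m-2+c(2-p)}=R^{c-2}$. Hence $E(b)\le E(a)$ if $m,c\le2$, and $E(b)\ge E(a)$ if $m,c\ge2$. We conclude by \eqref{Tprime}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{value}]
Suppose that $T$ is nondecreasing. By \eqref{bh}, for $0<a'<a$,
$$T(a)\ge T(a')\ge(p-1)^{-1/p}h_{p,N}-a' .$$
Letting $a'\to0$ and using \eqref{sigmaT}, we find $\sigma_{p,N}\ge h_{p,N}$, that is, $\pi_{p,N}=h_{p,N}$. If $T$ is strictly increasing, then also $\inf T<2\tau$, and so $\pi_{p,N}<\pi_p$. Together with \eqref{Nge1} and Lemmas \ref{small} and \ref{flux}, this proves (i) and the first half of (iii).

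In case (ii) and in the second half of (iii) we have $m>1$. Moreover $T\ge2\tau$, by Lemma \ref{large} in the former case, and by Lemma \ref{flux} and the limit $T(a)\to2\tau$ in the latter. Hence $\sigma_{p,N}=\pi_p$, and it remains to see that $h_{p,N}\ge\sigma_{p,N}$. Let $v$ be Lipschitz and vanish near $0$. For $0<\delta<1$, the definition of $\sigma_{p,N}$ gives
$$\sigma_{p,N}^p\min_t\int_\delta^1|v-t|^px^{-m}dx\le\int_0^1|v'|^px^{-m}dx .$$
Since $x^{-m}$ is not integrable at $0$, Lemma \ref{heavy} shows that the minimum tends to $\int_0^1|v|^px^{-m}dx$ as $\delta\to0$. Thus $\sigma_{p,N}\le h_{p,N}$, and $\pi_{p,N}=\pi_p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} G. Acosta, R. G. Dur\'an, \emph{An optimal Poincar\'e inequality in $L^1$ for convex domains}, Proc. Amer. Math. Soc. 132 (2004), 195--202.

\bibitem{ABF} V. Amato, D. Bucur, I. Fragal\`a, \emph{A sharp quantitative nonlinear Poincar\'e inequality on convex domains}, arXiv:2407.20373.

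\bibitem{BQ} D. Bakry, Z. Qian, \emph{Some new results on eigenvectors via dimension, diameter, and Ricci curvature}, Adv. Math. 155 (2000), 98--153.

\bibitem{Be} M. Bebendorf, \emph{A note on the Poincar\'e inequality for convex domains}, Z. Anal. Anwendungen 22 (2003), 751--756.

\bibitem{Bo} C. Borell, \emph{Convex set functions in $d$-space}, Period. Math. Hungar. 6 (1975), 111--136.

\bibitem{C} E. Calderon, \emph{Functional inequalities on weighted Riemannian manifolds subject to curvature-dimension conditions}, Ph.D. thesis, Technion, 2018, arXiv:1905.08866.

\bibitem{CDV} K. Chandrasekaran, A. Deshpande, S. Vempala, \emph{Sampling $s$-concave functions: the limit of convexity based isoperimetry}, APPROX--RANDOM 2009, Lecture Notes in Comput. Sci. 5687, Springer, 2009, 420--433.

\bibitem{E} \'A. Elbert, \emph{A half-linear second order differential equation}, Qualitative theory of differential equations (Szeged, 1979), Colloq. Math. Soc. J\'anos Bolyai 30, North-Holland, 1981, 153--180.

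\bibitem{ENT} L. Esposito, C. Nitsch, C. Trombetti, \emph{Best constants in Poincar\'e inequalities for convex domains}, J. Convex Anal. 20 (2013), 253--264.

\bibitem{FNT} V. Ferone, C. Nitsch, C. Trombetti, \emph{A remark on optimal weighted Poincar\'e inequalities for convex domains}, Rend. Lincei Mat. Appl. 23 (2012), 467--475, arXiv:1207.0680.

\bibitem{KLS} R. Kannan, L. Lov\'asz, M. Simonovits, \emph{Isoperimetric problems for convex bodies and a localization lemma}, Discrete Comput. Geom. 13 (1995), 541--559.

\bibitem{K} P. Kr\"oger, \emph{On the spectral gap for compact manifolds}, J. Differential Geom. 36 (1992), 315--330.

\bibitem{LS} L. Lov\'asz, M. Simonovits, \emph{Random walks in a convex body and an improved volume algorithm}, Random Structures Algorithms 4 (1993), 359--412.

\bibitem{M} E. Milman, \emph{Beyond traditional curvature-dimension I: new model spaces for isoperimetric and concentration inequalities in negative dimension}, Trans. Amer. Math. Soc. 369 (2017), 3605--3637.

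\bibitem{PW} L. E. Payne, H. F. Weinberger, \emph{An optimal Poincar\'e inequality for convex domains}, Arch. Rational Mech. Anal. 5 (1960), 286--292.

\bibitem{V} D. Valtorta, \emph{Sharp estimate on the first eigenvalue of the $p$-Laplacian}, Nonlinear Anal. 75 (2012), 4974--4994.

\end{thebibliography}

\end{document}
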